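\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\St}{St}

\begin{document}
\title{\bf The Topology of Robust Solution Sets of Uncertain Multi-Objective Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the set of points that are weakly efficient for every objective matrix of an uncertain linear program with $m$ objectives and a compact robust feasible set. Under rank-one objective uncertainty, this set has the cohomology of a compact subset of $\R^{m-1}$, and every nonempty such subset occurs up to homeomorphism. For convex objective uncertainty of any rank and dimension, and semialgebraic constraint uncertainty, we then find the exact highest degree in which the solution set can have nonzero cohomology. This degree is independent of the numbers of variables and constraints, and its largest value is $m(m-1)/2-1$. The quadratic growth requires curved constraint uncertainty: for polytopic uncertainty sets the exact value is $m-2$.
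\end{abstract}

\section{Introduction}

A linear program with $m\ge2$ objectives and uncertain data gives rise to the family of problems
\[
(P_C)\qquad \text{V-}\min\{Cx:\ x\in X\},\qquad C\in\U\subset\R^{m\times n},
\]
over the robust feasible set
\[
X:=\{x\in\R^n:\ a_j^\top x\ge b_j\ \ \forall (a_j,b_j)\in\mathcal V_j,\ j=1,\dots,p\}.
\]
Let $E(C)$ be the set of $x\in X$ for which no $x'\in X$ satisfies $Cx'<Cx$ componentwise. The \emph{robust weakly efficient solutions} are the points of
\[
S:=\bigcap_{C\in\U}E(C).
\]
They are also called highly robust \cite{IS}, and go back to Bitran's work on interval objectives \cite{Bi}.

Goberna, Jeyakumar, Li and Vicente-P\'erez \cite{GJLV} characterized membership in $S$ for the rank-one model of \cite{GLP},
\begin{equation}\label{rankone}
\U=\{\overline C+\rho uv^\top:\ \rho\in[0,1]\},\qquad u\in\R^m_+,\ v\in\R^n,
\end{equation}
and made the test explicit for box, norm and ellipsoidal sets $\mathcal V_j$. Further characterizations appear in \cite{DW,RS}, and the complexity of such tests for interval data is studied in \cite{Hl}. We are concerned here with the shape of the whole set $S$.

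For a single scenario this is a classical subject. Connectedness and contractibility of efficient sets of convex problems are treated in \cite{Na,Luc}, with a recent extension to unbounded polynomial problems in \cite{Hi}. Pareto sets of strongly convex problems are simplices under a rank condition \cite{HHIKT}. Such results underlie the methods that reach all solutions by continuation from one of them. Under uncertainty, the closest result we know is the observation of Dranichak and Wiecek \cite{DW} that the highly robust efficient set need not be connected. We know of no earlier restriction on its holes. This suggests three questions.

\begin{itemize}
\item[I.] (\emph{Rank one}) Which spaces occur as $S$ in the model \eqref{rankone}?
\item[II.] (\emph{Higher rank}) How large can the dimension of a hole of $S$ be, and how does it depend on the rank of the uncertainty?
\item[III.] (\emph{Constraint data}) Does the answer depend on the class of the sets $\mathcal V_j$?
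\end{itemize}

Throughout, $X$ is nonempty and compact. Except in Example \ref{ex:finite}, $\U$ is convex and has more than one point. Its \emph{rank} is the dimension $r$ of
\[
R:=\spn\{(C-C')x:\ C,C'\in\U,\ x\in\R^n\}\subset\R^m .
\]
For a segment with direction $D$, this is the rank of $D$. Put
\[
s(d,k):=\sum_{i=1}^k\max\{d-i,0\}.
\]
For $k\le d$, this is the dimension of the Stiefel manifold $\St(d,k)$ of $d\times k$ matrices with orthonormal columns.

Section \ref{sec:one} answers Question I: up to cohomology, and up to homotopy for semialgebraic data, the spaces are the compact subsets of $\R^{m-1}$. Our main result, Theorems \ref{th:upper} and \ref{th:sharp}, answers Question II. Over all semialgebraic $X$ and all $\U$ of rank $r$ and dimension at most $k$, the highest degree in which $S$ can have nonzero cohomology is exactly
\begin{equation}\label{nu}
\nu(m,r,k):=\begin{cases}
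m-1+s(r-1,k)&\text{if }1<r<m,\\
m-2+s(r-1,k)&\text{if }r=1\text{ or }r=m.
\end{cases}
\end{equation}
The maximum over $r$ and $k$ is $\binom m2-1$. The set $X$ is semialgebraic whenever the $\mathcal V_j$ are, which covers boxes, ellipsoids and norm balls with rational or infinite exponent. As for Question III, Theorem \ref{th:poly} shows that the bound drops to $m-2$, for every rank, when the $\mathcal V_j$ are polytopes.

\section{Rank-one objective uncertainty}\label{sec:one}

Let $\Delta_m$ be the unit simplex and $\one=(1,\dots,1)^\top$. We call $\lambda\in\Delta_m$ a \emph{weight} of $x\in X$ for $C$ if $x$ minimizes $\lambda^\top C(\cdot)$ on $X$. By separation, $x\in E(C)$ if and only if $x$ has a weight for $C$. Hence $\{(x,C):x\in E(C)\}$ is closed and $S$ is compact. The map
\[
\pi:\R^m\to\R^{m-1},\qquad \pi y:=(y_1-y_m,\dots,y_{m-1}-y_m),
\]
has kernel $\R\one$, so it is injective on $C\,E(C)$.

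We write $H^q$ for \v Cech cohomology with coefficients in any fixed abelian group, $\widetilde H^q$ for the reduced groups, and $H^q_c$ for cohomology with compact supports. On compact semialgebraic sets, $H^q$ is ordinary cohomology. We first collect some standard facts.

\begin{lemma}[\cite{Br,Sm,Sp}]\label{top}
Let $f:A\to A'$ be a continuous surjection between compact subsets of Euclidean spaces.
\begin{itemize}
\item[(a)] (Vietoris--Begle, Smale) If the fibres of $f$ are convex, then $f$ induces an isomorphism in cohomology. If moreover $A$ and $A'$ are semialgebraic, then $f$ is a homotopy equivalence.
\item[(b)] (Leray) If $\dim A'\le b$ and all fibres have $H^q=0$ for $q>c$, then $H^q(A)=0$ for $q>b+c$. If moreover $A'\subset\R^b$ and $O\subset\R^b$ is open, then $H_c^{b+c}(f^{-1}(O))\cong H^b_c(O;\mathcal H^c)$, where $\mathcal H^c$ is the Leray sheaf, with stalks $H^c(f^{-1}(z))$.
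\item[(c)] A compact subset of an $N$-manifold without boundary has $H^q=0$ for $q>N$. It also has $H^N=0$ unless it contains a component of the manifold.
\end{itemize}
\end{lemma}

In our constructions we describe $X$ directly. This loses nothing, since any nonempty compact convex $X$ is the robust feasible set for $p=1$ and
\[
\mathcal V_1=\{(a,b):\ \|(a,b)\|\le1,\ a^\top x\ge b\ \ \forall x\in X\}.
\]
This set is compact and convex, and it is semialgebraic if $X$ is.

\begin{theorem}[Solution sets under rank-one uncertainty]\label{th:one}\
\begin{itemize}
\item[(i)] If $r=1$, then $S$ has the cohomology of a compact subset of $\R^{m-1}$, so $H^q(S)=0$ for $q\ge m-1$. If $X$ and $\U$ are semialgebraic, then $S$ is homotopy equivalent to that subset.
\item[(ii)] Every nonempty compact $A\subset\R^{m-1}$ is homeomorphic to $S$ for a problem with $n=m+1$ and $\U$ as in \eqref{rankone}. If $A$ is a finite union of polytopes, then $X$ can be chosen to be a polytope.
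\end{itemize}
\end{theorem}

\begin{proof}
(i) Fix $C$ in the relative interior of $\U$. We show that $x\in S$, $x'\in X$ and $Cx'=Cx$ imply $x'\in S$. The map $\pi C:S\to\R^{m-1}$ then has convex fibres, and Lemma \ref{top} applies.

The implication is clear if $C'x'=C'x$ for all $C'\in\U$. Otherwise there is $D=C'-C$ such that $u:=D(x'-x)$ spans $R$. For small $|\tau|$ we have $C+\tau D\in\U$, and a weight $\lambda_\tau$ of $x$ for this matrix satisfies
\[
0\le\lambda_\tau^\top(C+\tau D)(x'-x)=\tau\lambda_\tau^\top u .
\]
Letting $\tau\to0$ from either side gives weights $\lambda_\pm$ of $x$ for $C$ with $\lambda_-^\top u\le0\le\lambda_+^\top u$. Some convex combination $\lambda$ of them is orthogonal to $R$, so $\lambda^\top C'=\lambda^\top C$ for all $C'\in\U$. Thus $\lambda$ is a weight of $x'$ for every $C'\in\U$.

(ii) Choose finite convex functions $\psi\le\chi$ on $\R^{m-1}$ that agree exactly on $A$. In general we may take $\chi(z)=\|z\|^2$ and $\psi(z)=\max_{a\in A}(2a^\top z-\|a\|^2)$. If $A$ is a finite union of polytopes, with $\ell_\infty$-distance functions $d_i$, we take the polyhedral functions $\chi=\sum_id_i$ and $\psi=\max_i\sum_{j\ne i}d_j$.

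Let $Q\supset A$ be a cube. Scale both functions so that $\psi$ is $\frac1m$-Lipschitz on $Q$ for $\|\cdot\|_\infty$, and let $T\ge\max_Q(2\chi-\psi)$. With $Jz:=(z,-\sum_iz_i)$, define
\begin{gather*}
X:=\{(z,t_0,t_1):\ z\in Q,\ \ t_0,t_1\in[\psi(z),T],\ \ t_0+t_1\ge2\chi(z)\},\\
C_\rho(z,t_0,t_1):=Jz+t_0\one+\rho(t_1-t_0)\one,\qquad\rho\in[0,1].
\end{gather*}
This is of the form \eqref{rankone} with $u=\one$.

If $t_0>\psi(z)$, then $(z,\psi(z),T)$ strictly dominates $(z,t_0,t_1)$ for $\rho=0$. The symmetric statement holds for $t_1$ and $\rho=1$. So the points of $S$ have $t_0=t_1=\psi(z)$, which forces $z\in A$. Conversely, let $z\in A$ and $x=(z,\psi(z),\psi(z))$. Every $x'=(z',t_0',t_1')\in X$ satisfies
\[
\max_i\big(C_\rho(x'-x)\big)_i\ge\frac{\|z'-z\|_\infty}{m-1}+\psi(z')-\psi(z)\ge0 .
\]
Hence $S=\{(z,\psi(z),\psi(z)):z\in A\}$.
\end{proof}

The next example shows that no restriction of this kind holds for arbitrary scenario sets.

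\begin{example}[Convexity of $\U$ is needed]\label{ex:finite}
Take a graph on $n\ge3$ vertices that is not complete, and let $X=\Delta_n$. For each non-edge $\{i,j\}$, let $\U$ contain the matrix $C_{ij}:x\mapsto(x_i,x_j)$. Then $E(C_{ij})=\{x\in X:x_ix_j=0\}$, so $S$ is the clique complex of the graph. Barycentric subdivisions are clique complexes. Thus two objectives and finitely many scenarios produce every finite homotopy type.
\end{example}

\section{Objective uncertainty of arbitrary rank}\label{sec:rank}

In this section $X$ is semialgebraic, $\mathcal A$ is the affine hull of $\U$, and $k=\dim\mathcal A$. We use the basic facts on dimension, triangulation and analytic cell decomposition of semialgebraic sets \cite{BCR}.

When $r>1$, the fibres of $x\mapsto Cx$ on $S$ need not be convex. We show that, for most $C$, each fibre behaves like the solution set of a problem with one objective fewer.

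\begin{definition}[Regular scenario]
A matrix $C\in\mathcal A$ is \emph{regular} if, whenever $\lambda$ is a weight of $x$ for $C$ and $x'\in X$ satisfies $Cx'=Cx$, we have $\lambda^\top C'(x'-x)=0$ for all $C'\in\mathcal A$.
\end{definition}

\begin{lemma}\label{regular}
Almost every $C\in\mathcal A$ is regular.
\end{lemma}

\begin{proof}
The set
\[
\mathcal N:=\{(C,Cx,\lambda):\ C\in\mathcal A,\ x\in X,\ \lambda\text{ is a weight of $x$ for }C\}
\]
is semialgebraic, hence a finite union of analytic manifolds. By Sard's theorem, almost every $C$ is a regular value of all their projections to $\mathcal A$.

Fix such a $C$, let $x,x',\lambda,C'$ be as in the definition, and put $D=C'-C$. There is a smooth curve $(C+\tau D,y(\tau),\lambda(\tau))$ in $\mathcal N$, defined for $\tau$ near $0$, with $y(0)=Cx$ and $\lambda(0)=\lambda$. For $x''\in\{x,x'\}$, the function
\[
\tau\mapsto\lambda(\tau)^\top\big((C+\tau D)x''-y(\tau)\big)
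\]
is nonnegative, and the vector in parentheses vanishes at $\tau=0$. Differentiating there gives $\lambda^\top Dx=\lambda^\top\dot y(0)=\lambda^\top Dx'$.
\end{proof}

For a nonempty compact convex set $K\subset X$, not necessarily semialgebraic, put
\begin{gather*}
L_K:=\spn(K-K),\qquad V(K):=\sum_{C\in\U}CL_K,\\
d(K):=\dim V(K),\qquad l(K):=\dim\spn\{C|_{L_K}:C\in\U\}.
\end{gather*}
If $d(K)=0$, all objectives are constant on $K$, so $K$ is contained in $S$ or disjoint from it.

\begin{lemma}\label{slice}
$H^q(S\cap K)=0$ for all $q>s(d(K),l(K))$.
\end{lemma}

\begin{proof}
Write $d=d(K)$ and $l=l(K)$, and use induction on $d$. We may assume that $S\cap K$ is neither empty nor all of $K$. Then $\{C\in\U:K\not\subset E(C)\}$ is nonempty and open in $\U$. Since $\U$ is convex, this set has positive measure in $\mathcal A$, so it contains a regular $C$.

Let $x\in S\cap K$ have the weight $\lambda$ for $C$. The function $\lambda^\top C(\cdot)$ is minimal at $x$. It is not constant on $K$, because $K\not\subset E(C)$. Hence $d,l\ge1$, and $Cx$ lies in the relative boundary of $CK$. Therefore $\dim C(S\cap K)\le d-1$.

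The fibre of $C:S\cap K\to\R^m$ through $x$ is $S\cap K'$, where $K'=\{x'\in K:Cx'=Cx\}$. By regularity, $V(K')\subset V(K)\cap\lambda^\perp\ne V(K)$, so $d(K')\le d-1$. Also $l(K')\le l-1$, because $C$ vanishes on $L_{K'}$ but not on $L_K$. The claim follows from the induction hypothesis, Lemma \ref{top}(b), and the identity $s(d,l)=d-1+s(d-1,l-1)$.
\end{proof}

\begin{remark}
The proof of Lemma \ref{regular} is an envelope argument, cf.\ \cite{MS}. The count $(d-1)+(d-2)+\cdots$ in Lemma \ref{slice} was suggested by a theorem of Atkinson and Lloyd \cite{AL}. In the formulation of de Seguins Pazzis \cite{dSP}, it says that a primitively intransitive space of linear maps into a $d$-dimensional space has dimension at most $\binom d2$.
\end{remark}

Lemma \ref{slice} will give the exact bound for $1<r<m$. For $r=m$ it misses by one degree, and closing this gap requires a rigidity property of quadrics. The next lemma is a form of the classical Maschke--Pick--Berwald theorem, see \cite{NP}. We include a proof of the version we need. A \emph{null vector} of a quadratic form is a vector at which the form vanishes.

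\begin{lemma}\label{quadric}
Let $\phi$ be analytic on a connected, simply connected open set $\Omega$. Suppose that at every point of $\Omega$
\begin{equation}\label{Q}
\text{$D^2\phi$ is indefinite, and the cubic form $D^3\phi$ vanishes on its null vectors.}
\end{equation}
Then there is a polynomial $\Psi(w,t)$ of degree at most two such that $\Psi=0$ and $\partial_t\Psi>0$ on the graph $\{(w,\phi(w)):w\in\Omega\}$.
\end{lemma}

\begin{proof}
A form that vanishes on the null vectors of an indefinite quadratic form is divisible by it. Indeed, write the quadratic form as $v_1^2-q(v')$. The remainder of the division has degree at most one in $v_1$, and it has two roots on the nonempty open set $\{q>0\}$, so it is zero.

Thus there is a unique, and hence analytic, $1$-form $\omega$ with
\begin{equation}\label{cubic}
\phi_{ijh}=\omega_i\phi_{jh}+\omega_j\phi_{ih}+\omega_h\phi_{ij},
\end{equation}
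where subscripts on functions denote partial derivatives. Put $\theta_{il}=\partial_l\omega_i-\omega_i\omega_l$. Differentiating \eqref{cubic} and using $\phi_{ijhl}=\phi_{ijlh}$ gives
\[
\theta_{il}\phi_{jh}-\theta_{ih}\phi_{jl}+\theta_{jl}\phi_{ih}-\theta_{jh}\phi_{il}+(\theta_{hl}-\theta_{lh})\phi_{ij}=0 .
\]
At a given point, choose linear coordinates in which $D^2\phi$ is diagonal and $\phi_{11}\phi_{22}\neq0$. Taking $i=j=h$ and $\{h,l\}=\{1,2\}$ gives $3\theta_{12}=\theta_{21}$ and $3\theta_{21}=\theta_{12}$, so both vanish. Taking $j=h\in\{1,2\}$ and $i,l\ne h$ gives $\theta_{il}\phi_{hh}=\theta_{hh}\phi_{il}$. Together these show that $\theta$ is a multiple of $D^2\phi$.

In particular $\omega$ is closed, so $\omega=-d\log g$ for some $g>0$. Then $D^2g=-g\theta=\beta D^2\phi$ for an analytic function $\beta$. Differentiating again gives $\beta_h\phi_{il}=\beta_l\phi_{ih}$. Since $D^2\phi$ has rank at least two, $\beta$ is constant. So $g=\beta\phi+\ell$ with $\ell$ affine. By \eqref{cubic}, the function $F=\frac\beta2\phi^2+\ell\phi$ satisfies
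\[
F_{ijh}=g\phi_{ijh}+g_i\phi_{jh}+g_j\phi_{ih}+g_h\phi_{ij}=0 .
\]
Hence $F$ is a polynomial of degree at most two, and we take $\Psi(w,t)=\frac\beta2t^2+\ell(w)t-F(w)$.
\end{proof}

\begin{lemma}\label{topdegree}
Let $N':=s(m-1,k)$ and $N:=m-1+N'$. Then $H^N(S)=0$.
\end{lemma}

\begin{proof}
Suppose that $0\ne\alpha\in H^N(S)$. By Zorn's lemma and the continuity of \v Cech cohomology, there is a minimal compact convex set $K\subset X$ with $\alpha|_{S\cap K}\ne0$.

\smallskip\noindent\emph{Step 1: choice of a scenario.}
Parametrize $\mathcal A$ affinely as $\{C_\xi:\xi\in\R^k\}$. For $z\in\R^{m-1}$, with $z_m:=0$, let
\[
\phi(z,\xi):=\min_{x\in X}\max_{1\le i\le m}\big((C_\xi x)_i-z_i\big).
\]
This function is continuous and semialgebraic, and it is convex and $1$-Lipschitz in $z$. For $x\in X$,
\begin{equation}\label{front}
\phi(\pi C_\xi x,\xi)\le(C_\xi x)_m,\quad\text{with equality if and only if }x\in E(C_\xi).
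\end{equation}
Choose finitely many disjoint open semialgebraic cells, with dense union in $\R^{m-1}\times\R^k$, on which $\phi$ is analytic. We may arrange that, on each cell, each of the conditions $D^2\phi=0$ and \eqref{Q} holds either everywhere or nowhere.

Almost every $\xi$ has the following three properties: $C_\xi$ is regular; the $z$ for which $(z,\xi)$ lies in no cell form a set of dimension at most $m-2$; and the convex function
\[
\gamma(\xi):=\max_{x\in K}(\pi C_\xi x)_1
\]
is differentiable at $\xi$. After a translation, $\xi=0$ has these properties and $C_0$ lies in the relative interior of $\U$. Write
\[
\pi C_\xi x=z(x)+P(x)\xi,\qquad P(x)\in\R^{(m-1)\times k}.
\]
The set $K_z:=\{x\in K:C_0x=(z,0)+\phi(z,0)\one\}$ is convex and contained in $E(C_0)$. The fibre of $z(\cdot):S\cap K\to\R^{m-1}$ over $z$ is $F_z:=S\cap K_z$. If $K_z\ne\emptyset$, then $l(K_z)\le k$, and $d(K_z)\le m-1$ by regularity. So $H^q(F_z)=0$ for $q>N'$, by Lemma \ref{slice}. Call $z$ \emph{essential} if $F_z\ne\emptyset$ and $\widetilde H^{N'}(F_z)\ne0$.

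If $(z,0)$ lies in a cell and $x\in K_z$, then \eqref{front} is an equality at $\xi=0$. Its two sides therefore have the same derivative there, so
\begin{equation}\label{first}
(C_\xi x)_m=\phi(z,0)+D\phi(z,0)\big(P(x)\xi,\xi\big)\quad\text{for all }\xi .
\end{equation}
If $x\in F_z$, then \eqref{front} is an equality for all small $\xi$, so
\begin{equation}\label{ruled}
\xi\mapsto\phi(z+P(x)\xi,\xi)\ \text{ is affine near }0 .
\end{equation}

\smallskip\noindent\emph{Step 2: flat cells.}
Let $\Omega$ be a cell on which $\phi$ equals an affine function $\ell$. We claim that the essential $z$ with $(z,0)\in\Omega$ lie in a semialgebraic set of dimension at most $m-2$.

By \eqref{first}, the compact convex set
\[
Y:=\{x\in X:\ (C_\xi x)_m=\ell(\pi C_\xi x,\xi)\ \text{for all }\xi\}
\]
contains $K_z$ whenever $(z,0)\in\Omega$. If $Y\subset S$, then $F_z=K_z$ is convex and no such $z$ is essential.

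Otherwise there is an open ball $\Xi$ such that $C_\xi\in\U$ and $Y\not\subset E(C_\xi)$ for all $\xi\in\Xi$. The semialgebraic set $Y':=Y\cap\bigcap_{\xi\in\Xi}E(C_\xi)$ contains $S\cap Y$. For $\xi\in\Xi$, the set $C_\xi Y'$ lies in the relative boundary of $C_\xi Y$, as in Lemma \ref{slice}. Since $C_\xi Y$ lies in a hyperplane, $\dim C_\xi Y'\le m-2$. Partition $Y'$ into finitely many semialgebraic analytic manifolds. On each of their tangent spaces, $C_\xi$ has rank at most $m-2$ for all $\xi\in\Xi$. This is a polynomial condition on $\xi$, so it also holds for $\xi=0$. Hence $\dim C_0Y'\le m-2$, which proves the claim.

Consequently there is a closed semialgebraic set $Z\subset\R^{m-1}$, of dimension at most $m-2$, such that for every essential $z\notin Z$ the point $(z,0)$ lies in a cell and $D^2\phi(z,0)\ne0$.

\smallskip\noindent\emph{Step 3: essential fibres.}
Fix an essential $z\notin Z$ and write
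\[
D^2\phi(z,0)=\begin{pmatrix}G&B\\B^\top&M\end{pmatrix},
\]
where $G\succeq0$ is the Hessian in $z$. We claim that
\begin{itemize}
\item[(A)] $G\succ0$, and $\Sigma:=B^\top G^{-1}B-M$ is positive semidefinite and nonzero;
\item[(B)] every null vector of $D^2\phi(z,0)$ has the form $(P(x)\eta,\eta)$ with $x\in F_z$.
\end{itemize}
By \eqref{ruled}, the matrix $P=P(x)$ of any $x\in F_z$ solves
\begin{equation}\label{riccati}
P^\top GP+P^\top B+B^\top P+M=0 .
\end{equation}
Choose bases of $\R^{m-1}=\R^a\times\R^b\times\R^c$ and of $\R^k$ in which $G=\mathrm{diag}(I_a,0,0)$ and the three row blocks of $B$ are $B_1$, $(I_b\ \,0)$ and $0$. Here $a+b\ge1$, since otherwise \eqref{riccati} would give $D^2\phi(z,0)=0$.

Let $P_1,P_2,P_3$ be the row blocks of $P$. Put $W=P_1+B_1$ and $\Sigma=B_1^\top B_1-M$; when $G\succ0$ this agrees with (A). Split $W=(W'\ W'')$, $P_2=(P'\ P'')$ and $\Sigma$ according to $\R^k=\R^b\times\R^{k-b}$. Then \eqref{riccati} reads
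\[
W''^\top W''=\Sigma_{22},\qquad P''=\Sigma_{12}-W'^\top W'',\qquad P'+P'^\top=\Sigma_{11}-W'^\top W'.
\]
So the solutions $(W,P_2)$ form a manifold
\[
\mathcal Q\cong\St(a,j)\times\R^{ab+\binom b2},\qquad j=\operatorname{rank}\Sigma_{22}\le k-b,
\]
and $\dim\mathcal Q\le s(a,k-b)+ab+\binom b2=s(a+b,k)$.

Each nonempty fibre of $F_z\to\mathcal Q$ has the form $S\cap K'$, where $K'\subset K_z$ is a compact convex set on which $P_1$ and $P_2$ are constant. By \eqref{first}, for $x,x'\in K'$ the vector $C_\xi(x-x')$ is a fixed linear function of $(P_3(x)-P_3(x'))\xi\in\R^c$. Hence $d(K')\le c$. By Lemmas \ref{top}(b) and \ref{slice}, $H^q(F_z)=0$ for $q>s(a+b,k)+s(c,k)$. If $c\ge1$, termwise comparison shows that this number is smaller than $s(a+b+c,k)=N'$, the inequality being strict for $i=1$. Since $z$ is essential, $c=0$.

Now $d(K')=0$, so the fibres of $F_z\to\mathcal Q$ are convex. The image $\mathcal Q'$ of $F_z$ therefore has $\widetilde H^{N'}(\mathcal Q')\neq0$.

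If $m\ge3$, then $N'\ge1$. By Lemma \ref{top}(c), $\mathcal Q'$ contains a compact component of $\mathcal Q$ of dimension $N'$. So $j\ge1$ and $ab+\binom b2=0$. As $a+b\ge2$, this forces $b=0$, and the component is an orbit $SO(m-1)W$ with $W\ne0$.

If $m=2$, then $\mathcal Q'$ has at least two points. This forces $a=1$, $b=0$ and $\mathcal Q'=\{W,-W\}$ with $W\ne0$.

In both cases $G=I$ and $\Sigma=W^\top W\ne0$, which is (A). Moreover, for each $\eta$, the vectors $W\eta$ with $W\in\mathcal Q'$ fill the sphere of squared radius $\eta^\top\Sigma\eta$. The value of $D^2\phi(z,0)$ at $(\zeta,\eta)$ is $\|\zeta+B\eta\|^2-\eta^\top\Sigma\eta$, so (B) follows.

By (A), (B) and \eqref{ruled}, condition \eqref{Q} holds at $(z,0)$, and hence on its whole cell. From now on we use the original coordinates again.

\smallskip\noindent\emph{Step 4: for every $t<\gamma(0)$ there is an essential $z\notin Z$ with $z_1>t$.}
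Let $O=\{z:z_1>t\}$. By the minimality of $K$, the class $\alpha$ vanishes on $\{x\in S\cap K:z(x)\notin O\}$. The exact sequence of this closed subset and Lemma \ref{top}(b) give
\[
H^{m-1}_c(O;\mathcal H^{N'})\cong H^N_c(\{x\in S\cap K:z(x)\in O\})\ne0 .
\]
A sheaf supported on $Z$ has no cohomology in degree $m-1$. This proves the assertion for $m\ge3$.

For $m=2$, the sheaf $\mathcal H^0$ contains the constant sheaf of the compact set $A=z(S\cap K)\subset\R$. The quotient has stalks $\widetilde H^0(F_z)$ on $A$ and zero elsewhere. The set $A\cap O$ is closed in a half-open interval $I=(t,T]$, and $H^1_c(I)=0$ maps onto $H^1_c(A\cap O)$. So the quotient sheaf has $H^1_c\ne0$ on $O$, and it cannot be supported on $Z$.

\smallskip\noindent\emph{Step 5: passage to the limit.}
By Step 4 there are essential points $z^i\notin Z$ converging to some $z^*$ with $z^*_1=\gamma(0)$. We may take all $(z^i,0)$ in one cell. Let $\Psi(z,\xi,t)$ be the polynomial given by Lemma \ref{quadric} for this cell.

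We use the following elementary fact. At a point of a quadric where $\partial_t\Psi\ne0$, the Hessian of the implicit function has rank two less than the quadratic form that homogenizes $\Psi$. To see this, choose affine coordinates centred at the point in which the linear part of $\Psi$ is $w_1$. The homogenization is then $w_0w_1+q(w)$, and the Hessian is a nonzero multiple of $q|_{w_1=0}$.

Apply this to $\Psi_0:=\Psi(\cdot,0,\cdot)$ at $(z^i,\phi(z^i,0))$. By (A), the homogenization of $\Psi_0$ is nondegenerate, so $\nabla\Psi_0\ne0$ at every zero of $\Psi_0$. Along the sequence we have $\nabla_z\Psi_0=-\partial_t\Psi_0\,\nabla_z\phi$, with $\nabla_z\phi$ bounded. Therefore $\partial_t\Psi\neq0$ at $(z^*,0,\phi(z^*,0))$.

Near this point the quadric is the graph of an analytic function, which agrees with $\phi$ near $(z^i,0)$ for large $i$. So the matrices $D^2\phi(z^i,0)$ converge. By the fact above, neither their rank nor the rank of their block $G$ drops in the limit. Hence the limits $G_*,B_*,\Sigma_*$ still satisfy (A).

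Choose $\eta$ with $\eta^\top\Sigma_*\eta>0$. The ellipsoid
\[
\{\zeta:\ (\zeta+G_*^{-1}B_*\eta)^\top G_*(\zeta+G_*^{-1}B_*\eta)=\eta^\top\Sigma_*\eta\}
\]
is the limit of the corresponding ellipsoids at $z^i$. By (B) and the compactness of $K$, each of its points equals $P(x)\eta$ for some $x\in K$ with $z(x)=z^*$. For any such $x$, the function $\xi\mapsto z_1^*+(P(x)\xi)_1$ is an affine minorant of $\gamma$ that touches $\gamma$ at $0$. Thus $(P(x)\eta)_1=\nabla\gamma(0)^\top\eta$. But the first coordinate is not constant on the ellipsoid, a contradiction.
\end{proof}

We can now prove the upper bound in \eqref{nu}.

\begin{theorem}[Vanishing theorem]\label{th:upper}
Let $X$ be semialgebraic, and let $\U$ have rank $r$ and dimension at most $k$. Then $H^q(S)=0$ for all $q>\nu(m,r,k)$.
\end{theorem}

\begin{proof}
Since $\nu$ is nondecreasing in $k$, we may assume that $\dim\U=k$. Take a regular $C\in\U$. The fibre of $\pi C:S\to\R^{m-1}$ through $x$ is $S\cap K$, where $K=\{x'\in X:Cx'=Cx\}$. Let $\lambda$ be a weight of $x$ for $C$.

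If $\lambda\perp R$, then $\lambda$ is a weight of every point of $K$ for every matrix in $\U$, so the fibre is the convex set $K$. Otherwise, since $C$ vanishes on $L_K$ and is regular, $V(K)\subset R\cap\lambda^\perp$. This gives $d(K)\le r-1$, and also $l(K)\le k$.

By Lemmas \ref{top}(b) and \ref{slice}, $H^q(S)=0$ for $q>m-1+s(r-1,k)$. The remaining degree is covered by Theorem \ref{th:one} when $r=1$, and by Lemma \ref{topdegree} when $r=m$.
\end{proof}

\begin{corollary}
If $X$ is semialgebraic, then $H^q(S)=0$ for all $q\ge\binom m2$. In particular, for a bi-objective problem, $S$ has no cohomology in any positive degree.
\end{corollary}

\begin{proof}
We have $s(d,k)\le\binom d2$. For $r\in\{1,m\}$ this gives $\nu\le m-2+\binom{m-1}2=\binom m2-1$. For $1<r<m$ we have $m\ge3$, and $\nu\le m-1+\binom{m-2}2\le\binom m2-1$.
\end{proof}

\section{The role of constraint uncertainty}

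We now show that the bound of Theorem \ref{th:upper} is always attained, and that for $\nu>m-2$ this cannot happen with a polyhedral robust feasible set. We begin with the polyhedral case.

\subsection{Polytopic constraint uncertainty}

If each $\mathcal V_j$ is a polytope, for instance a box, then $X$ is a polytope.

\begin{theorem}[Polytopic constraints]\label{th:poly}
If $X$ is a polytope, then $H^q(S)=0$ for all $q\ge m-1$, whatever the rank and dimension of $\U$.
\end{theorem}

\begin{proof}
For a nonempty face $F$ of $X$, put $\operatorname{rk}F:=\max_{C\in\U}\dim CL_F$. The set $\U'$ of those $C\in\U$ that attain all these maxima is dense in $\U$. Let $\mathcal P$ be the finite family of nonempty intersections of one or more faces of the form
\[
F(\lambda,C):=\operatorname*{argmin}_{x\in X}\lambda^\top Cx,\qquad\lambda\in\Delta_m,\ C\in\U' .
\]
Each $F\in\mathcal P$ has $\operatorname{rk}F\le m-1$. If $F\subsetneq F'$ in $\mathcal P$, then some $F(\lambda,C)$ contains $F$ but not $F'$. So $\lambda$ annihilates $CL_F$ but not $CL_{F'}$, and $\operatorname{rk}F<\operatorname{rk}F'$. Chains in $\mathcal P$ therefore have at most $m$ members.

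Fix $C_0\in\U'$ and put $E=E(C_0)$. This set is a union of members of $\mathcal P$. So is $S$, which equals $\bigcap_{C\in\U'}E(C)$ by density. For $Y\in\{S,E\}$, the members of $\mathcal P$ contained in $Y$ cover $Y$ and are closed under nonempty intersection. By the nerve theorem \cite{Bj}, $Y$ is homotopy equivalent to the simplicial complex $\Gamma_Y$ of their chains. We have $\Gamma_S\subset\Gamma_E$ and $\dim\Gamma_E\le m-1$. This settles $q\ge m$, and shows that $H^{m-1}(\Gamma_E)\to H^{m-1}(\Gamma_S)$ is onto.

Finally, the compact set $\{(x,\lambda):x\in F(\lambda,C_0)\}$ projects onto both $E$ and $\Delta_m$ with convex fibres. Hence $H^{m-1}(E)\cong H^{m-1}(\Delta_m)=0$.
\end{proof}

This bound is sharp: apply Theorem \ref{th:one}(ii) to the boundary of a cube in $\R^{m-1}$.

\subsection{Semialgebraic constraint uncertainty}

The constructions below rest on one identity. If $(y\ P)$ has orthonormal columns, then $\|y+P\xi\|^2=1+\|\xi\|^2$. So a whole Stiefel manifold of decisions can have its outcomes on one sphere in every scenario $\xi$.

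\begin{theorem}[Sharpness]\label{th:sharp}
Let $m\ge2$, $1\le r\le m$ and $k\ge1$. There are a compact convex semialgebraic set $X$ and a compact convex set $\U$, of rank $r$ and dimension at most $k$, such that $H^{\nu}(S;\mathbb Z_2)\ne0$ for $\nu=\nu(m,r,k)$.
\end{theorem}

\begin{proof}
The case $r=1$ was just noted. For $r\ge2$ we may assume $k\le r-1$, since $\nu$ does not increase beyond this value of $k$.

\smallskip\noindent\emph{Case $1<r<m$.}
Let $\mathcal M$ be the set of $x=(y,P,w)\in\R^r\times\R^{r\times k}\times\R^{m-r}$ with
\[
\|w\|\le1,\quad \|y\|^2=4+3w_1,\quad P^\top y=0,\quad P^\top P=(1-\|w\|^2)I_k ,
\]
and let $X=\conv\mathcal M$. For $\|\xi\|\le1$ put
\[
L_\xi x:=(y+P\xi,w),\qquad \Psi_\xi(y,w):=\|y\|^2+\|\xi\|^2(\|w\|^2-1)-4-3w_1 .
\]
The function $\Psi_\xi$ is convex, and strictly so for $\xi\neq0$. Since $\mathcal M$ is invariant under $O(r)$,
\[
L_\xi\mathcal M=\{\Psi_\xi=0,\ \|w\|\le1\},\qquad L_\xi X=\{\Psi_\xi\le0,\ \|w\|\le1\}.
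\]
The vectors $-\nabla\Psi_\xi(L_\xi x)$, for $x\in\mathcal M$ and $\|\xi\|\le1$, form a compact set on which the $w_1$-coordinate is at least $1$. They therefore lie in a simplicial cone $T^\top\R^m_+$, with $T$ invertible. Let $\U=\{TL_\xi:\|\xi\|\le1\}$, which has rank $r$ and dimension $k$. By the convexity of $\Psi_\xi$, each $x\in\mathcal M$ has a weight for each $TL_\xi$. Thus $\mathcal M\subset S$.

Let $x\in X\setminus\mathcal M$ have $\|w\|<1$. It is a proper convex combination of at least two distinct points of $\mathcal M$, and two of their images under $L_\xi$ differ for some $\xi\ne0$. Then $\Psi_\xi(L_\xi x)<0$. So $L_\xi x$ is interior to $L_\xi X$, and $x\notin S$. The points of $X$ with $\|w\|=1$ have $P=0$, so they form a set of dimension $m-1$. Hence $\dim(S\setminus\mathcal M)\le m-1\le\nu$.

The part of $\mathcal M$ with $\|w\|<1$ is a manifold of dimension $m-r+s(r,k+1)=\nu$, and the rest has dimension $m-2$. If $r\ge3$, then $m-2\le\nu-2$, so the sum of the $\nu$-simplices of a triangulation of $\mathcal M$ is a cycle modulo $2$. If $r=2$, then $P$ is $\sigma$ times the rotation of $y/\|y\|$ through a right angle, with $\sigma^2+\|w\|^2=1$. So $\mathcal M\cong\mathbb S^1\times\mathbb S^{m-2}$ again carries such a cycle. The semialgebraic set $S$ has dimension $\nu$, so this cycle does not bound in $S$.

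\smallskip\noindent\emph{Case $r=m$.}
Let $\mathcal M=\St(m,k+1)$, which has dimension $\nu+1$. Write its points as $x=(y,P)$. For a small $\varepsilon>0$, put
\[
e=-\one/\sqrt m,\quad y_0=(1+\varepsilon)e,\quad x_0=(y_0,0),\quad X=\conv(\mathcal M\cup\{x_0\}).
\]
Let $\U$ consist of the maps $C_\xi x=y+P\xi$ with $\|\xi\|\le\varepsilon$. Then $C_\xi\mathcal M$ is the sphere about the origin of squared radius $1+\|\xi\|^2$.

We first show that $S\subset\mathcal M\cup\{x_0\}$. Let $x=\tau x_0+(1-\tau)x'\in S$, with $x'\in\conv\mathcal M$ and $0\le\tau<1$. A weight $\lambda$ of $x$ for $C_\xi$ is also a weight of $x'$, so
\[
C_\xi x'=-\sqrt{1+\|\xi\|^2}\ \lambda/\|\lambda\| .
\]
Thus $\|C_\xi x'\|^2=1+\|\xi\|^2$ for all small $\xi$, which means that $x'\in\mathcal M$. If $\tau>0$, then $\lambda$ is a weight of $x_0$ as well, which gives $y_0^\top C_\xi x'=1+\|\xi\|^2$ for all small $\xi$. This is impossible, since the left side is affine in $\xi$.

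By the same formula, $x\in\mathcal M$ lies in $E(C_\xi)$ if and only if $-C_\xi x\in\R^m_+$ and $y_0^\top C_\xi x\le1+\|\xi\|^2$. So $\mathcal M\setminus S$ is the union of the open sets
\begin{align*}
O_1&=\{x\in\mathcal M:\ -C_\xi x\notin\R^m_+\text{ for some }\|\xi\|\le\varepsilon\},\\
O_2&=\{x\in\mathcal M:\ y_0^\top C_\xi x>1+\|\xi\|^2\text{ for some }\|\xi\|\le\varepsilon\}.
\end{align*}
On $O_2$ we have $(1+\varepsilon)(e^\top y+\varepsilon)>1$. For small $\varepsilon$, this puts $y$ so close to $e$ that $C_\xi x<0$ whenever $\|\xi\|\le\varepsilon$. Hence $O_1\cap O_2=\emptyset$.

Let $\mathcal M_0$ be a component of $\mathcal M$. It contains points with $y=-e$, which lie in $O_1$, and points with $y=e$, which lie in $O_2$. So $\mathcal M_0\setminus S$ is disconnected. By Poincar\'e--Alexander duality \cite{Sp},
\[
H^{\nu}(S\cap\mathcal M_0;\mathbb Z_2)\cong H_1(\mathcal M_0,\mathcal M_0\setminus S;\mathbb Z_2)\ne0 .
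\]
Since $S\cap\mathcal M_0$ is open and closed in $S$, the proof is complete.
\end{proof}

\begin{example}[One uncertain parameter]
Replace $uv^\top$ in \eqref{rankone} by a matrix of rank $r$. By Theorems \ref{th:upper} and \ref{th:sharp} with $k=1$, the highest possible degree is $m-2$ for $r=1$, $m+r-3$ for $1<r<m$, and $2m-4$ for $r=m$. With three objectives and rank two, $S$ can contain a torus that does not bound in $S$. So Theorem \ref{th:one}(i) already fails for rank two.
\end{example}

We close with two limits of these results. Theorem \ref{th:one} holds for every compact convex $X$, but for $r\ge2$ our proof of Theorem \ref{th:upper} uses semialgebraicity, and we do not know whether it can be dropped. Also, the examples of Theorem \ref{th:sharp} use general semialgebraic uncertainty sets. We do not know whether finitely many ellipsoidal sets $\mathcal V_j$ suffice to attain \eqref{nu}.

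\end{document}
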